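\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\F}{\mathbf{F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Threshold for Generic Size Controllability of Cluster Robust Test Statistics with Large Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the size controllability condition of P\"otscher and Preinerstorfer (2026) extends from heteroskedastic errors to Gaussian errors with arbitrary covariance within clusters. In a family of statistics containing CR0--CR3, it extends to all designs only for the jackknife (CR3) with a single restriction. For all other cases we find the exact threshold when there are $k$ regressors, $q$ restrictions, and $G>q$ clusters of at least $k$ observations each: size is controllable for almost every design if and only if $G\geq k+q-1$ ($G\geq k+q$ for CR0 and CR1). If $G<k$, size equals one for every critical value and almost every design. This includes the jackknife Wald statistic with $q\geq2$, although its covariance estimator is never downward biased.
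\end{abstract}

\section{Introduction}

Cluster robust standard errors go back to Liang and Zeger (1986) and Arellano (1987). The resulting tests can overreject badly when there are few clusters. Three lines of work on this problem are relevant here:

\begin{enumerate}
\item The original estimator CR0 and its rescaled version CR1 have been corrected for leverage. This gives CR2 and the jackknife estimator CR3; see Bell and McCaffrey (2002), Pustejovsky and Tipton (2018), and MacKinnon et al.\ (2023). Chen (2026) traces remaining distortions to the off-diagonal blocks of the hat matrix.

\item Null distributions for a fixed number of clusters have been derived for homogeneous clusters (Bester et al., 2011; Lindon, 2026). When all clusters have the same design, the number of regressors does not enter these distributions.

\item Hansen (2025) obtained worst-case results. The jackknife estimator is never downward biased, and under normality the coverage of jackknife intervals is bounded below in terms of the Cauchy distribution. Conventional intervals have coverage zero in the worst case over designs and covariance matrices.
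\end{enumerate}

For a \emph{given} design, one can ask whether a statistic admits any finite critical value that controls size. For independent heteroskedastic errors, P\"otscher and Preinerstorfer (2025) gave a necessary condition and a stronger sufficient one. For a single restriction, P\"otscher and Preinerstorfer (2026) showed that the necessary condition is already sufficient, whatever leverage correction is used. Robust statistics are then size controllable exactly when the uncorrected F-statistic is. For clusters, their condition reads:
\begin{equation}
\parbox{0.8\textwidth}{\emph{if $X\beta$ vanishes outside one cluster, then $R\beta=0$,}}\label{informal}
\end{equation}
where $X$ is the design matrix and $R\beta=r$ is the hypothesis.

We determine how far that result extends to clustered Gaussian errors. Condition (\ref{informal}) remains sufficient for the uncorrected F-statistic and for the jackknife with a single restriction. The latter fact is essentially Hansen's. We show that it is insufficient for every other combination of leverage correction and number of restrictions in a family that contains CR0--CR3.

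For these combinations, suppose that there are $k$ regressors, $q$ restrictions, and $G>q$ clusters of at least $k$ observations each. Then (\ref{informal}) holds for almost every design. It is instead the analogue of the \emph{stronger} condition that is necessary and sufficient for almost every design. This leads to the threshold $G\geq k+q-1$, or $G\geq k+q$ for CR0 and CR1, however large the clusters are.

The main case is the jackknife with $q\geq2$. If $G<k$, then for almost every design each scalar contrast obeys Hansen's Cauchy bound, while the joint test has size one at every critical value. No bound for the joint statistic can then exist, even one that depends on the design. Unlike Hansen's negative results, this needs no unfavorable choice of design. Generic size-one results were known for autocorrelation robust tests (Preinerstorfer and P\"otscher, 2016). They let the error distribution concentrate on a subspace. For the jackknife we use two clusters whose errors have different orders of magnitude.

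\section{Results on size controllability under clustering}

\subsection{Framework}

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$. The observations form $G$ clusters of sizes $n_1,\ldots,n_G$, and a subscript $g$ selects the rows in cluster $g$. We assume $\mathbf U\sim N(0,\Sigma)$ with $\Sigma$ in
\[
\mathfrak C=\{\diag(\Sigma_1,\ldots,\Sigma_G):\Sigma_g\text{ is a positive definite }n_g\times n_g\text{ matrix}\}.
\]
The null hypothesis is $R\beta=r$, where $R$ is $q\times k$ of rank $q\geq1$. The size of the test that rejects when $T\geq C$ is
\[
\sup_{\beta:R\beta=r}\ \sup_{\Sigma\in\mathfrak C}P_{X\beta,\Sigma}(T\geq C).
\]
We call $T$ \emph{size controllable} if for each $\alpha\in(0,1)$ some real $C$ makes this at most $\alpha$. We say that $T$ \emph{has size one} if it equals $1$ for every real $C$. A vector in $\R^n$ is \emph{local} if it vanishes outside a single cluster.

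\subsection{Test statistics, known results, and the threshold}

Put $A=R(X'X)^{-1}X'$, $A_g=R(X'X)^{-1}X_g'$, and $H_{gg}=X_g(X'X)^{-1}X_g'$. Let $\hat u(y)$ be the least squares residual vector. For $\gamma\geq0$ and weights $d_g>0$, which may depend on $X$, define
\[
b_g(y)=d_g^{1/2}A_g\big((I-H_{gg})^+\big)^{\gamma}\hat u_g(y),\qquad B(y)=(b_1(y),\ldots,b_G(y)),\qquad\hat\Omega(y)=B(y)B(y)'.
\]
Here $^+$ is the Moore--Penrose inverse, and the zeroth power is $I$. Set
\[
T_\gamma(y)=(Ay-r)'\hat\Omega(y)^{-1}(Ay-r)
\]
if $\hat\Omega(y)$ is nonsingular, and $T_\gamma(y)=0$ otherwise. The value $\gamma=0$ gives CR0 and CR1, $\gamma=1/2$ gives CR2, and $\gamma=1$ gives CR3, the jackknife centered at the full-sample estimate.

\begin{assumption}\label{ass}
$\hat\Omega(y)$ is nonsingular for at least one $y$.
\end{assumption}

Since $\det\hat\Omega$ is a polynomial, $\hat\Omega$ is then nonsingular almost everywhere. The cluster analogues of the necessary and the sufficient condition of P\"otscher and Preinerstorfer (2025) are
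\begin{gather}
Ay=0\text{ for every local }y\in\spn(X),\label{weak}\\
\hat\Omega(y)\text{ is nonsingular for every local }y\text{ with }X'y\neq0.\label{strong}
\end{gather}
Condition (\ref{weak}) restates (\ref{informal}). We first record where it suffices. Part 1 below is Theorem 2.2 of P\"otscher and Preinerstorfer (2026), and sufficiency in Part 2 is essentially due to Hansen (2025). Appendix A contains a short proof of Parts 2 and 3.

\begin{theorem}\label{thm:known}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $q=1$ and all $n_g=1$, then $T_\gamma$ is size controllable if and only if (\ref{weak}) holds.
\item If $q=1$, then for arbitrary cluster sizes $T_1$ is size controllable if and only if (\ref{weak}) holds.
\item For arbitrary $q$ and cluster sizes, (\ref{weak}) implies that the uncorrected F-statistic is size controllable.
\end{enumerate}
\end{theorem}

Now suppose that $G>q$ and that $n_g\geq k$ for all $g$. Let $\mathfrak X$ be the set of $n\times k$ matrices whose blocks $X_g$ all have rank $k$. This set is open and its complement is a Lebesgue null set. Every $X\in\mathfrak X$ satisfies (\ref{weak}), because $\spn(X)$ contains no nonzero local vector. It also satisfies Assumption \ref{ass} (Lemma \ref{lem:suff}). We call $X\in\mathfrak X$ \emph{balanced} if all $X_g'X_g$ are equal.

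Two integers govern the result. The first is
\[
\nu=G-1\ \text{ if }\gamma=0,\qquad\nu=G\ \text{ if }\gamma>0.
\]
For the second, fix a $q$-dimensional subspace $\W$ of $\R^k$. Let $m(k,q)$ be the least $m\geq1$ for which there are real symmetric matrices $P_1,\ldots,P_{m-1}$ such that
\[
w'v=w'P_1v=\cdots=w'P_{m-1}v=0
\]
has no solution with $w\in\W\setminus\{0\}$ and $v\in\R^k\setminus\{0\}$. By rotation, $m(k,q)$ does not depend on $\W$.

\begin{theorem}\label{thm:main}
Fix $R$, $r$, and $\gamma\geq0$ with $(\gamma,q)\neq(1,1)$. Suppose that $G>q$ and $n_g\geq k$ for all $g$.
\begin{enumerate}
\item For every $X\in\mathfrak X$, condition (\ref{strong}) implies that $T_\gamma$ is size controllable. For almost every $X\in\mathfrak X$, failure of (\ref{strong}) implies that $T_\gamma$ has size one.
\item If $\nu\geq k+q-1$, then $T_\gamma$ is size controllable for almost every $X$.
\item If $\nu<m(k,q)$, and in particular if $\nu<k$, then $T_\gamma$ has size one for almost every $X$.
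\item If $m(k,q)\leq\nu\leq k+q-2$, then every neighborhood of a balanced design contains a set of positive measure on which $T_\gamma$ is size controllable, and another on which it has size one.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:m}
We have $k\leq m(k,q)\leq k+q-1$. The upper bound is attained if $\binom{k+q-2}{q-1}$ is odd. In particular, $m(k,1)=k$, and $m(k,2)=k+1$ for odd $k$. For even $k\geq4$ we have $m(k,2)=k$.
\end{proposition}

Thus, under the assumptions of the theorem, size is controllable for almost every design if and only if $\nu\geq k+q-1$. For the jackknife with two restrictions and $G\geq3$ the classification is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
$G>k$ & size controllable for almost every design\\
$G=k$, $k$ even & both outcomes occur on sets of positive measure\\
$G=k$, $k$ odd & size one for almost every design\\
$G<k$ & size one for almost every design\\
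\hline
\end{tabular}
\end{center}

For a concrete case, take three clusters and three regressors, and test $\beta_1=\beta_2=0$. For $0<\delta<1/\sqrt2$, let $X_1'X_1$, $X_2'X_2$, $X_3'X_3$ be
\begin{equation}
\frac13\begin{pmatrix}1&0&-\delta\\0&1&-\delta\\-\delta&-\delta&1\end{pmatrix},\qquad
\frac13\begin{pmatrix}1&0&0\\0&1&\delta\\0&\delta&1\end{pmatrix},\qquad
\frac13\begin{pmatrix}1&0&\delta\\0&1&0\\\delta&0&1\end{pmatrix}.\label{ex}
\end{equation}
The clusters may be arbitrarily large, and for small $\delta$ they differ only in small correlations with the control variable. Yet the jackknife Wald statistic has size one (Example A.1).

The threshold comes from a dimension count. Condition (\ref{strong}) fails if $\omega'B(y)=0$ for some $\omega\neq0$ and some local $y$ with $X'y\neq0$. These are $\nu$ bilinear equations in $\omega$ and $X'y$, which have $k+q-2$ free parameters after scaling. The equations need not have \emph{real} solutions, and $m(k,q)$ accounts for this. For $\gamma\neq1$, a solvable system generically has a solution with $\omega'Ay\neq0$. Errors concentrated near the line through $y$ then make $T_\gamma$ diverge.

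For the jackknife such a solution never exists, since $Ay$ is proportional to a column of $B(y)$ when $y$ is local. This is what protects a single restriction. With two restrictions, one can add a much smaller error in a second cluster and tilt $\omega$ by an amount that depends on the realized errors. We show that this can generically be done so that, to first order, all delete-one-cluster estimates of the tilted contrast equal the full-sample estimate, while that estimate differs from the true value.

\medskip
\textbf{Remark 2.1:} \emph{(Fixed effects and intercepts)} Designs with prescribed columns form a null set and need a separate argument. Parts 2 and 3 of Theorem \ref{thm:main} hold if untested cluster fixed effects are added, provided $n_g\geq k+1$, where $k$ counts the other regressors. Suppose instead that the first column of $X$ is an untested intercept and that, in addition to the assumptions of the theorem, $G\leq k-q$. Then $T_\gamma$ has size one for almost every choice of the other columns. Both claims are proved in Remark B.1.

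\medskip
\textbf{Remark 2.2:} \emph{(Bounded condition numbers)} The covariance matrices that produce size one are increasingly ill-conditioned. Suppose that only $\Sigma\in\mathfrak C$ with condition number at most $\kappa$ are allowed. In each case where we prove size one, a valid level-$\alpha$ critical value must then be at least $c\sqrt\kappa$ for all large $\kappa$ (Lemma \ref{lem:one}). The constant $c>0$ depends on the design, the statistic, and $\alpha$, and it may be small.

\section{Conclusion}

In the family $T_\gamma$, the condition of P\"otscher and Preinerstorfer (2026) characterizes size controllability for all clustered designs if and only if $\gamma=q=1$. In the other cases, with $G>q$ clusters of at least $k$ observations, generic size controllability requires one more cluster for each additional regressor, whether or not its coefficient is tested.

We have not determined the threshold for clusters with fewer than $k$ observations, or the value of $m(k,q)$ for all $k$ and $q$. Our results also make no claim about several restrictions under independent heteroskedastic errors.

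\appendix

\section{Auxiliary results and examples}

If $R\beta=r$, then $B(X\beta+y)=B(y)$ and $A(X\beta+y)-r=Ay$. We therefore take $r=0$ and $\beta=0$ from now on. The case $\omega_0=0$, $y^1=0$ of the first lemma is the concentration argument of Preinerstorfer and P\"otscher (2016).

\begin{lemma}\label{lem:one}
Let Assumption \ref{ass} hold. Suppose that local vectors $y^0,y^1$ and vectors $\omega_0,\omega_1\in\R^q$ satisfy
\begin{equation}
\begin{aligned}
\omega_0'B(y^0)&=0,&\qquad\omega_1'B(y^0)+\omega_0'B(y^1)&=0,\\
\omega_0'Ay^0&=0,&\theta:=\omega_1'Ay^0+\omega_0'Ay^1&\neq0.
\end{aligned}\label{cert}
\end{equation}
Then $T_\gamma$ has size one, and the lower bound in Remark 2.2 holds. In particular, this is so if $\omega'B(y)=0$ and $\omega'Ay\neq0$ for some $\omega$ and some local $y$.
\end{lemma}

\textbf{Proof:} Let $z_0,z_1\sim N(0,1)$ and $Z\sim N(0,I_n)$ be independent. For $0<\varepsilon\leq1$ put
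\[
U_\varepsilon=z_0y^0+\varepsilon z_1y^1+\varepsilon^2Z,\qquad\omega_\varepsilon=z_0\omega_0+\varepsilon z_1\omega_1.
\]
The covariance matrix of $U_\varepsilon$ lies in $\mathfrak C$ and has condition number $O(\varepsilon^{-4})$. In particular, $\hat\Omega(U_\varepsilon)$ is almost surely nonsingular. Since $A$ and $B$ are linear, (\ref{cert}) gives
\[
\|\omega_\varepsilon'B(U_\varepsilon)\|\leq\varepsilon^2\zeta,\qquad|\omega_\varepsilon'AU_\varepsilon-\varepsilon\theta z_0z_1|\leq\varepsilon^2\zeta
\]
for a finite positive random variable $\zeta$ that does not depend on $\varepsilon$. By Cauchy--Schwarz, $(\omega'Ay)^2\leq T_\gamma(y)\|\omega'B(y)\|^2$ whenever $\hat\Omega(y)$ is nonsingular. Hence, almost surely,
\[
\varepsilon^2T_\gamma(U_\varepsilon)\geq\max(|\theta z_0z_1|-\varepsilon\zeta,0)^2/\zeta^2.
\]
As $\varepsilon\to0$, the right side increases to an almost surely positive limit. So for each $\alpha<1$ there is $c>0$ with $P(T_\gamma(U_\varepsilon)\geq c\varepsilon^{-2})>\alpha$ for all small $\varepsilon$. This gives size one. Taking $\varepsilon$ of order $\kappa^{-1/4}$ gives the lower bound. For the last claim take $\omega_0=0$, $\omega_1=\omega$, $y^0=y$, and $y^1=0$. $\blacksquare$

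\medskip
\textbf{Proof of Theorem \ref{thm:known}, Parts 2 and 3:} Necessity in Part 2 follows from Lemma \ref{lem:one}, because $B$ vanishes on $\spn(X)$.

Now assume (\ref{weak}). Let $Q=\hat\Omega$ in Part 2 and $Q=\|\hat u\|^2$ in Part 3. We claim that $\|Ay\|^2\leq LQ(y)$ for all local $y$ and some constant $L$. In Part 3 this holds because, within each cluster, the kernel of $\hat u$ is contained in that of $A$. In Part 2, the kernel of $I-H_{gg}$ consists of the vectors whose extension by zeros lies in $\spn(X)$. Thus $A_g(I-H_{gg})^+(I-H_{gg})=A_g$. It follows that $b_g(y)=d_g^{1/2}Ay$ for $y$ supported in cluster $g$, which proves the claim.

Every $\Sigma\in\mathfrak C$ is a sum of matrices $yy'$ with $y$ local. Hence $0<E\|A\mathbf U\|^2\leq L\mu$, where $\mu=EQ(\mathbf U)$. The variable $Q(\mathbf U)$ is a nonnegative combination of independent $\chi^2_1$ variables, so $Ee^{-sQ(\mathbf U)}\leq(1+2s\mu)^{-1/2}$ for $s>0$. Taking $s=1/(2\eta\mu)$ gives $P(Q(\mathbf U)\leq\eta\mu)\leq(e\eta)^{1/2}$. By Markov's inequality,
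\[
P(\|A\mathbf U\|^2\geq CQ(\mathbf U))\leq(e\eta)^{1/2}+L/(C\eta)
\]
for all $\eta,C>0$, uniformly in $\Sigma$. Both statistics are at most a constant times $\|Ay\|^2/Q(y)$. $\blacksquare$

\medskip
For $X\in\mathfrak X$ and $G>q$ we use the following coordinates. Put $\Gamma=X'X$ and
\[
S_g=\Gamma^{-1/2}X_g'X_g\Gamma^{-1/2},\quad t_g=\Gamma^{-1/2}X_g'y_g,\quad t_+=\sum_gt_g,\quad\bar R=R\Gamma^{-1/2},\quad\W=\spn(\bar R').
\]
The $S_g$ are positive definite with sum $I$, and $y\mapsto t=(t_1,\ldots,t_G)$ is onto $\R^{kG}$. The identity $N'(I-NN')^{-\gamma}=(I-N'N)^{-\gamma}N'$, with $N=X_h\Gamma^{-1/2}$, gives
\begin{equation}
Ay=\bar Rt_+,\qquad b_h(y)=d_h^{1/2}\bar R(I-S_h)^{-\gamma}(t_h-S_ht_+).\label{coords}
\end{equation}
Let $\psi(s)=(1-s)^{1-\gamma}$ and $\chi(s)=s(1-s)^{-\gamma}$, and define the positive definite matrices
\[
F_{gg}=\psi(S_g),\qquad F_{gh}=\chi(S_h)\quad(h\neq g).
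\]
If $y$ is supported in cluster $g$, $t_g=v$, and $w=\bar R'\omega$, then
\begin{equation}
\omega'Ay=w'v,\qquad\omega'b_h(y)=\pm d_h^{1/2}w'F_{gh}v.\label{forms}
\end{equation}
Let $\F_g$ be the tuple $(F_{g1},\ldots,F_{gG})$. If $\gamma=0$ we omit $F_{gg}$, which is then the sum of the other entries. Thus $\F_g$ has length $\nu$.

A \emph{real zero} of a tuple $(M_1,\ldots,M_p)$ is a pair of nonzero vectors $w\in\W$, $v\in\R^k$ with $w'M_jv=0$ for all $j$. By (\ref{forms}), condition (\ref{strong}) holds if and only if no $\F_g$ has a real zero.

The next proof uses the compactness argument of P\"otscher and Preinerstorfer (2018). Passing from $y$ to $t$ plays the role of the additional invariance exploited in P\"otscher and Preinerstorfer (2026).

\begin{lemma}\label{lem:suff}
Let $X\in\mathfrak X$ and $G>q$. Then Assumption \ref{ass} holds, and (\ref{strong}) implies that $T_\gamma$ is size controllable.
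\end{lemma}

\textbf{Proof:} For $h\leq q$ choose $t_h$ such that $\bar R(I-S_h)^{-\gamma}t_h$ is the $h$-th standard basis vector. Choose the remaining blocks so that $t_+=0$. By (\ref{coords}), $B$ then has rank $q$.

Suppose that (\ref{strong}) holds but size is not controllable. Then there are $\alpha>0$ and $\Sigma^{(j)}\in\mathfrak C$ with $P_{0,\Sigma^{(j)}}(T_\gamma\geq j)>\alpha$ for all $j$. The statistic is a scale invariant function of $t$. We may therefore assume that the covariance matrices of $t$ have trace one and, along a subsequence, converge to a block diagonal $V\neq0$. The range of $V$ contains a nonzero vector supported in one block, and $\det\hat\Omega\neq0$ there by (\ref{strong}). Thus the polynomial $\det\hat\Omega$ is nonzero $N(0,V)$-almost surely. By the continuous mapping theorem, $T_\gamma$ converges in distribution along the subsequence. This is a contradiction. $\blacksquare$

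\medskip
For $\gamma=1$, put $K_h=(I-S_h)^{-1}$. Then $F_{gg}=I$ and $F_{gh}=K_h-I$, so the real zeros of $\F_g$ are given by
\begin{equation}
w'v=0,\qquad w'K_hv=0\quad(h\neq g).\label{jzero}
\end{equation}
Fix $l\neq g$. We call such a zero \emph{good} if the following $G+1$ linear functions of $(x,u)\in\W\times\R^k$ are linearly independent:
\begin{equation}
L_0=x'v+w'u,\quad L_g=w'K_gu,\quad L_l=x'K_lv,\quad L_h=x'K_hv+w'K_hu\quad(h\neq g,l).\label{L}
\end{equation}

\begin{lemma}\label{lem:good}
Let $X\in\mathfrak X$, $G>q$, and $\gamma=1$. If $\F_g$ has a good zero, then $T_1$ has size one.
\end{lemma}

\textbf{Proof:} Choose $(x,u)$ at which all functions in (\ref{L}) equal $1$. Let $y^0$ be supported in cluster $g$ with $t_g=v$, and let $y^1$ be supported in cluster $l$ with $t_l=u$. Define $\omega_0,\omega_1$ by $\bar R'\omega_0=w$ and $\bar R'\omega_1=x$. By (\ref{forms}) and (\ref{jzero}), $\omega_0'B(y^0)=0$ and $\omega_0'Ay^0=0$. For $\gamma=1$, (\ref{coords}) can be written as
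\[
b_h(y)=d_h^{1/2}\bar R\big(t_+-K_h(t_+-t_h)\big).
\]
Hence $\omega_1'b_h(y^0)+\omega_0'b_h(y^1)=d_h^{1/2}(L_0-L_h)=0$ for $h=1,\ldots,G$, and $\theta=L_0=1$. Lemma \ref{lem:one} applies. $\blacksquare$

\medskip
\textbf{Example A.1:} For the design (\ref{ex}) we have $\Gamma=I$ and $\W=\spn(e_1,e_2)$, where the $e_i$ are the standard basis vectors. Take $g=1$, $l=2$, $w=e_1$, and $v=e_2$. Since $e_1$ is an eigenvector of $S_2$ and $e_2$ is one of $S_3$, (\ref{jzero}) holds. Restricted to $x=x_2e_2$, the functions $L_2,L_0,L_3,L_1$ form a triangular system in $x_2,u_1,u_3,u_2$. Its diagonal entries are
\[
e_2'K_2e_2=\frac6{4-\delta^2},\qquad1,\qquad e_1'K_3e_3=\frac{3\delta}{4-\delta^2},\qquad e_1'K_1e_2=\frac{3\delta^2}{8-4\delta^2}.
\]
All are nonzero, so the zero is good and $T_1$ has size one.

\medskip
\textbf{Example A.2:} For special designs, (\ref{weak}) is insufficient even with arbitrarily many clusters of size two. Consider a comparison of two bivariate means. Let $G\geq4$, $X_1=X_2=(I_2,0)$, $X_g=(0,I_2)$ for $g\geq3$, and $R=(I_2,-I_2)$. Condition (\ref{weak}) holds. Each $b_g$ is a nonzero multiple of $\hat u_g$, and $\hat u_1,\hat u_3$ vary freely, so Assumption \ref{ass} holds. Let $y^0$ equal $e_2$ in cluster 1 and let $y^1$ equal $e_1$ in cluster 2, both being zero elsewhere. Then (\ref{cert}) holds with $\omega_0=e_1$, $\omega_1=e_2$, and $\theta=1$. So every $T_\gamma$ has size one. The cause here is the familiar singularity of a sample covariance matrix formed from two bivariate observations.

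\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:m}}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] The projection to $\C^N$ of an algebraic subset of $\C^N\times\mathbb P^a(\C)\times\mathbb P^b(\C)$ is algebraic (Mumford, 1976, Chapter 2).
\item[(F2)] If $f(p,z)$ is a smooth submersion into a Euclidean space, then $0$ is a regular value of $f(p,\cdot)$ for almost every $p$ (Guillemin and Pollack, 1974, Chapter 2). Submersions are open maps, and preimages of null sets under them are null.
\item[(F3)] A real analytic function on a connected open set vanishes either identically or only on a null set.
\item[(F4)] Projections and complements of semialgebraic sets are semialgebraic. A semialgebraic subset of $\R^N$ with empty interior is null (Bochnak et al., 1998, Chapter 2).
\end{enumerate}

In the four lemmas below, $\W$ is fixed and $G>q$. Let $\OO$ be the set of $S=(S_1,\ldots,S_G)$ with positive definite entries that sum to $I$. It is a convex open subset of an affine space. For any $g$, the matrices $S_h$, $h\neq g$, are coordinates on it.

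Define \emph{complex zeros} of a tuple $\mathbf M=(M_1,\ldots,M_p)$ like real zeros, with $w$ in the complexification $\W_\C$ and $v\in\C^k$. The prime still denotes transposition without conjugation. A zero is \emph{regular} if the $p$ differentials
\[
(x,u)\mapsto x'M_jv+w'M_ju,\qquad(x,u)\in\W_\C\times\C^k,
\]
are linearly independent. The tuple is \emph{regular} if all its complex zeros are. Two tuples are \emph{equivalent} if one arises from the other by an invertible real linear recombination of its entries. Equivalent tuples have the same zeros and the same regular zeros. Part 3 of the next lemma is a form of Bertini's theorem.

\begin{lemma}\label{lem:tuples}
\begin{enumerate}
\item A regular tuple of length at least $k+q-1$ has no zeros.
\item The nonregular tuples of a given length form an algebraic set. In particular, regularity is an open condition.
\item Suppose that $\mathbf M$ has only finitely many nonregular zeros, up to scaling of $w$ and $v$, and let $j\geq1$. Then $(\mathbf M,P_1,\ldots,P_j)$ is regular for almost all real symmetric $P_1,\ldots,P_j$.
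\item Let $w,v\in\R^k$ be orthonormal, and let $a\perp w$ and $b\perp v$. There is a real symmetric $P$ with $Pv=a$ and $Pw=b$, and hence with $w'Pv=0$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} 1. At a zero, all differentials vanish on $(w,0)$ and $(0,v)$. At most $k+q-2$ of them can be independent.

2. Nonregular zeros are defined by the equations $w'M_jv=0$ and the vanishing of all $p\times p$ minors of the Jacobian. These polynomials are homogeneous in $w$ and in $v$, so (F1) applies.

3. The regular zeros of $\mathbf M$ form a complex manifold. For $w,v\neq0$, the linear function $P\mapsto w'Pv$ on complex symmetric matrices is nonzero. By (F2), for almost all complex symmetric $P_1,\ldots,P_j$, zero is a regular value of $(w'P_1v,\ldots,w'P_jv)$ on this manifold. For almost all $P_1$, moreover, $w'P_1v\neq0$ at every nonregular zero of $\mathbf M$. So some complex choice gives a regular tuple. By Part 2, the choices that do not lie in the zero set of a nonzero polynomial. The real points of that set are a null set.

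4. Take $P=av'+va'-(v'a)vv'+bw'+wb'-(w'b)ww'$. $\blacksquare$

\medskip
The one-element tuple $(I)$ is regular, because $u\mapsto w'u$ is nonzero. The next lemma shows that every real symmetric tuple of length $\nu$ containing $I$ is approximately realized near a balanced design, for all clusters at once.

\begin{lemma}\label{lem:real}
Let $P_1,\ldots,P_{\nu-1}$ be real symmetric. There are $S(\varepsilon)\in\OO$ converging to $(I/G,\ldots,I/G)$ as $\varepsilon\downarrow0$ such that, for every $g$, $\F_g$ is equivalent to a tuple converging to $(I,P_1,\ldots,P_{\nu-1})$.
\end{lemma}

\textbf{Proof:} If $\gamma=0$, put
\[
S_h=I/G+\varepsilon\sum_{j=1}^{G-2}c_{hj}P_j,\qquad c_{hj}=h^j-G^{-1}\sum_{i=1}^Gi^j.
\]
The matrix with rows $(1/G,\varepsilon c_{h1},\ldots,\varepsilon c_{h,G-2})$, $h\neq g$, becomes an invertible Vandermonde matrix after column operations. So $\F_g=(S_h)_{h\neq g}$ is equivalent to $(I,P_1,\ldots,P_{G-2})$.

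If $\gamma>0$, put $P_G=-\sum_{h<G}P_h$ and $S_h=I/G+\varepsilon P_h$. The logarithmic derivatives of $\chi$ and $\psi$ at $1/G$ are
\[
a=G+\frac{\gamma G}{G-1},\qquad b=-\frac{(1-\gamma)G}{G-1}.
\]
Thus $F_{gg}/\psi(1/G)\to I$ and, for $h\neq g$,
\[
\frac1\varepsilon\left(\frac{F_{gh}}{\chi(1/G)}-\frac{F_{gg}}{\psi(1/G)}\right)\to aP_h-bP_g=aP_h+b\sum_{j\neq g}P_j.
\]
These limits are an invertible recombination of $(P_h)_{h\neq g}$, because $a>0$ and $a+(G-1)b=\gamma G^2/(G-1)>0$. Finally, $(P_h)_{h\neq g}$ is equivalent to $(P_1,\ldots,P_{G-1})$. $\blacksquare$

\begin{lemma}\label{lem:generic}
Fix $g$. For almost every $S\in\OO$ the following hold.
\begin{enumerate}
\item If $\nu\geq k+q-1$, then $\F_g$ has no real zero.
\item If $\gamma\neq1$ and $\F_g$ has a real zero, then it has one with $w'v\neq0$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} Part 1 holds whenever $\F_g$ is regular. Part 2 holds whenever $(I,\F_g)$ is regular. Indeed, at a real zero with $w'v=0$, the map given by the $\nu+1$ bilinear forms of $(I,\F_g)$ is then a submersion. So it takes a value $(\eta,0,\ldots,0)$ with $\eta\neq0$ nearby.

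The tuple $\F_g$ is real analytic in $S$. By Part 2 of Lemma \ref{lem:tuples} and (F3), it suffices to find one $S$ with each regularity property. For $\F_g$, Part 3 of Lemma \ref{lem:tuples} gives a regular tuple $(I,P_1,\ldots,P_{\nu-1})$, and Lemma \ref{lem:real} then gives $S$. For $(I,\F_g)$ with $\gamma=0$, Part 3 of Lemma \ref{lem:tuples} applies directly, since $\F_g=(S_h)_{h\neq g}$.

It remains to treat $(I,\F_g)$ for $\gamma\notin\{0,1\}$. The components of
\[
f(s)=(1,\psi(s),\chi(1-s))=\big(1,(1-s)^{1-\gamma},(1-s)s^{-\gamma}\big)
\]
are linearly independent analytic functions on $(0,1)$: only the third is unbounded near $0$, and the second is not constant. A proper subspace of $\R^3$ therefore contains $f(s)$ only for a discrete set of $s$. So we can successively choose $s_1,\ldots,s_k\in(0,1)$ such that any three or fewer of the $f(s_j)$ are linearly independent.

Choose orthonormal coordinates in which $\W$ is the row space of a $q\times k$ matrix whose $q\times q$ minors are all nonzero. A nonzero vector in $\W_\C$ then has at least $k-q+1$ nonzero coordinates. A nonzero vector annihilated by $\W_\C$ has at least $q+1$. Put $D=\diag(s_1,\ldots,s_k)$ and $\mathbf M=(I,\psi(D),\chi(I-D))$.

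Let $(w,v)$ be a nonregular zero of $\mathbf M$. Then some nontrivial combination $\Lambda$ of the three matrices satisfies $\Lambda w=0$ and $x'\Lambda v=0$ for all $x\in\W_\C$. The set $J=\{j:\Lambda_{jj}=0\}$ has at most two elements. It contains the support of $w$, so $|J|\geq k-q+1$. Thus $\Lambda v$ has at most $q-1$ nonzero coordinates and must vanish. Hence $v$ is also supported in $J$.

The zero equations now read $\sum_{j\in J}w_jv_jf(s_j)=0$, so all $w_jv_j$ vanish. Therefore $w$ and $v$ are multiples of two distinct standard basis vectors. There are finitely many such pairs up to scaling. They can occur only if $q=k\geq2$, and then $G\geq3$.

Fix $l\neq g$. By Part 3 of Lemma \ref{lem:tuples}, there are positive definite $P_h$, $h\neq g,l$, such that $(\mathbf M,(P_h)_{h\neq g,l})$ is regular. If $G=2$ there are no such $h$, and $\mathbf M$ is itself regular. Put
\[
S_g=D,\qquad S_h=\varepsilon P_h\quad(h\neq g,l),\qquad S_l=I-D-\varepsilon\sum_{h\neq g,l}P_h.
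\]
For small $\varepsilon>0$ this point lies in $\OO$. As $\varepsilon\to0$, the tuple $(I,F_{gg},F_{gl},(F_{gh}/\varepsilon)_{h\neq g,l})$ converges to the regular tuple just constructed. So $(I,\F_g)$ is regular for small $\varepsilon$. $\blacksquare$

\begin{lemma}\label{lem:jack}
Let $\gamma=1$ and $q\geq2$, and fix $g\neq l$. For almost every $S\in\OO$, if $\F_g$ has a real zero, then it has a good zero.
\end{lemma}

\textbf{Proof:} By Part 1 of Lemma \ref{lem:generic} we may assume $G\leq k+q-2$. Since $G>q\geq2$, we have $G\geq3$ and $k\geq3$. Let $\mathcal Z$ be the set of $(S,w,v)$ such that $S\in\OO$ and $(w,v)$ is a real zero of $\F_g$ with $\|w\|=\|v\|=1$.

It suffices to show that the points with a good zero $(w,v)$ are dense in $\mathcal Z$. Indeed, the set of $S$ with a real zero but no good zero is semialgebraic by (F4). If it were not null, it would contain a nonempty open set. The preimage of that set in $\mathcal Z$ would be nonempty, relatively open, and without good points.

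Fix orthonormal $w\in\W$ and $v\in\R^k$. In the coordinates $(K_h)_{h\neq g}$, the set of $S$ with $(S,w,v)\in\mathcal Z$ is a relatively open subset $\mathcal E_0$ of the linear space
\[
\mathcal E=\{(K_h)_{h\neq g}:K_h\text{ symmetric},\ w'K_hv=0\}.
\]
On $\mathcal E_0$, all functions in (\ref{L}) except possibly $L_g$ vanish at $(x,u)=(0,v)$. The zero is therefore good if
\begin{enumerate}
\item[(i)] $L_0$ and the $L_h$, $h\neq g$, are linearly independent, and
\item[(ii)] $w'K_gv\neq0$.
\end{enumerate}
Condition (i) says that a Gram determinant, which is a polynomial on $\mathcal E$, is nonzero. Since $K_g=(\sum_{h\neq g}(I-K_h^{-1}))^{-1}$, condition (ii) says that a rational function defined throughout $\mathcal E_0$ is nonzero. If neither function vanishes identically, both conditions hold on a dense subset of $\mathcal E_0$. As $(w,v)$ is arbitrary, this gives the required density.

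For (i), let $\Pi$ be the orthogonal projection onto $\W$. The $G$ functions are represented by the vectors
\[
(\Pi v,w),\qquad(\Pi K_lv,0),\qquad(\Pi K_hv,K_hw)\quad(h\neq g,l)
\]
in the space $\mathcal V=(\W\cap w^\perp)\times v^\perp$, which has dimension $k+q-2\geq G$. Since $q\geq2$, we have $\W\cap w^\perp\neq\{0\}$. By Part 4 of Lemma \ref{lem:tuples}, the second vector can thus be made nonzero. It is then independent of the first, because $w\neq0$. By the same lemma, the remaining vectors can be chosen freely in $\mathcal V$. So (i) holds somewhere on $\mathcal E$.

For (ii), choose a unit vector $z$ orthogonal to $w$ and $v$. Let two of the matrices $S_h$, $h\neq g$, be
\[
\varepsilon\big(I+\tfrac12(wz'+zw')\big)\quad\text{and}\quad\varepsilon\big(I+\tfrac12(vz'+zv')\big),
\]
and let the others be $\varepsilon I$. Each has $v$ or $w$ as an eigenvector, so $w'K_hv=0$ for $h\neq g$. For small $\varepsilon>0$ this is a point of $\mathcal E_0$. The matrix $K_g^{-1}=\sum_{h\neq g}S_h$ leaves $\spn(w,z,v)$ invariant. In the basis $w,z,v$ it is
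\[
\varepsilon\begin{pmatrix}G-1&1/2&0\\1/2&G-1&1/2\\0&1/2&G-1\end{pmatrix}.
\]
The upper right entry of its inverse is nonzero, which is (ii). $\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm:main}:} The map $X\mapsto(X_g'X_g)_g$ is a submersion on $\mathfrak X$, and $(X_g'X_g)_g\mapsto(\Gamma,S)$ is a diffeomorphism. The space $\W$ depends only on $\Gamma$. The sets of $(\Gamma,S)$ for which $\F_g$ has a real zero, a real zero with $w'v\neq0$, or a good zero are projections of $\sigma$-compact sets, and hence Borel. By Fubini's theorem and (F2), the conclusions of Lemmas \ref{lem:generic} and \ref{lem:jack} therefore hold, for all $g$, for almost every $(X_g'X_g)_g$ and for almost every $X$. The exceptional set does not depend on the weights.

\emph{Part 1.} The first claim is Lemma \ref{lem:suff}. If (\ref{strong}) fails, some $\F_g$ has a real zero. For $\gamma\neq1$, apply Part 2 of Lemma \ref{lem:generic}, then (\ref{forms}) and the last claim of Lemma \ref{lem:one}. For $\gamma=1$ we have $q\geq2$, and Lemmas \ref{lem:jack} and \ref{lem:good} apply.

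\emph{Part 2.} Combine Part 1 of Lemma \ref{lem:generic} with Lemma \ref{lem:suff}.

\emph{Part 3.} Let $F$ be any entry of $\F_g$. Replace each entry $M$ by $F^{-1/2}MF^{-1/2}$, and replace $\W$ by $F^{1/2}\W$. This does not affect whether a real zero exists, and it gives a symmetric tuple of length $\nu$ that contains $I$. Since $\nu<m(k,q)$, there is a real zero. So (\ref{strong}) fails for every $X\in\mathfrak X$, and Part 1 applies. The inequality $m(k,q)\geq k$ is proved below.

\emph{Part 4.} The image of a neighborhood of a balanced design is a neighborhood of a point $(\Gamma,(I/G,\ldots,I/G))$. Fix this $\Gamma$.

Since $\nu\geq m(k,q)$, some symmetric tuple $(I,P_1,\ldots,P_{\nu-1})$ has no real zero. By compactness of the unit spheres, this property is open in the tuple and in $\bar R$. Lemma \ref{lem:real} therefore gives a nonempty open subset of the neighborhood on which (\ref{strong}) holds. Size is controllable there.

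Since $1\leq\nu\leq k+q-2$, we have $k\geq2$ and can choose orthonormal $w\in\W$ and $v\in\R^k$. By Part 4 of Lemma \ref{lem:tuples}, there are symmetric $P_1,\ldots,P_{\nu-1}$ with $w'P_jv=0$ such that $(\Pi v,w)$ and the $(\Pi P_jv,P_jw)$ are linearly independent in $(\W\cap w^\perp)\times v^\perp$. Thus $(w,v)$ is a regular real zero of $(I,P_1,\ldots,P_{\nu-1})$. By the implicit function theorem, a real zero persists under small changes of the tuple and of $\bar R$. Lemma \ref{lem:real} gives a nonempty open subset of the neighborhood on which (\ref{strong}) fails. By Part 1, size is one almost everywhere on it. $\blacksquare$

\medskip
\textbf{Proof of Proposition \ref{prop:m}:} For fixed $w$, fewer than $k$ homogeneous linear equations have a nonzero solution $v$. So $m(k,q)\geq k$. The upper bound follows from Parts 1 and 3 of Lemma \ref{lem:tuples}.

The theorem of Hopf (1941) and Stiefel (1941) states the following. If a bilinear map $\R^q\times\R^k\to\R^m$ vanishes only when one of its arguments does, then $\binom mj$ is even for all $j$ with $m-k<j<q$. If $m(k,q)\leq k+q-2$, appending zero components gives such a map with $m=k+q-2$. Then $\binom{k+q-2}{q-1}$ is even. This proves the second claim and its two special cases.

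Let $k\geq4$ be even, and let $N$ be the companion matrix of $(s^2+1)^{k/2}$. It has no real eigenvalue, and $z,Nz,N^2z$ are linearly independent for a cyclic vector $z$. With $\W=\spn(z,Nz)$, define
\[
\Phi(az+bNz,v)=(aI+bN)v\in\R^k.
\]
This bilinear map vanishes only when one of its arguments does. It is symmetric on $\W\times\W$, because
\[
\Phi(az+bNz,\tilde az+\tilde bNz)=a\tilde az+(a\tilde b+\tilde ab)Nz+b\tilde bN^2z.
\]
Choose a basis $\ell_1,\ldots,\ell_k$ of linear functionals with $\ell_1(z)=\ell_1(N^2z)=1$ and $\ell_1(Nz)=0$. Each $\ell_j\circ\Phi$ extends to a symmetric bilinear form on $\R^k$, with an arbitrary symmetric block on $\W^\perp\times\W^\perp$. The first form is positive definite on $\W$. It becomes positive definite on $\R^k$ if that block is a large multiple of the identity. A congruence turns it into $I$, as in Part 3 above. Thus $m(k,2)\leq k$. $\blacksquare$

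\medskip
\textbf{Remark B.1:} \emph{(Proof of the claims in Remark 2.1)} (i) Suppose cluster fixed effects are included. Let $J_g$ be an $(n_g-1)\times n_g$ matrix with orthonormal rows that are orthogonal to the vector of ones. Use tildes for the model with data $J_gy_g$, $J_gX_g$ and no fixed effects. By the Frisch--Waugh theorem,
\[
A_g=\tilde A_gJ_g,\qquad\hat u_g=J_g'\tilde u_g,\qquad I-H_{gg}=J_g'(I-\tilde H_{gg})J_g.
\]
So the two statistics coincide. The matrices $J_g\Sigma_gJ_g'$ range over all positive definite matrices, and $X\mapsto(J_gX_g)_g$ is linear and onto. The claim follows from Theorem \ref{thm:main}.

(ii) Suppose that $Xe_1$ is the vector of ones, $Re_1=0$, and $G\leq k-q$. On an open set of such designs with full measure, all blocks have rank $k$ and the $G$ vectors $X_g'X_ge_1$ have linearly independent projections onto $\ker R$. Let $M$ range over the group of invertible matrices with $RM=R$. For the same weights, $X$ and $XM$ give the same statistic.

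The map $(X,M)\mapsto(M'X_g'X_gM)_g$ is a submersion. Indeed, at $M=I$, varying $X$ produces all symmetric directions with vanishing $(1,1)$ entries. Varying $Me_1$ in a direction $x\in\ker R$ changes these entries by $(2x'X_g'X_ge_1)_g$, which ranges over $\R^G$. The case of general $M$ follows by translation in the group.

Since $\nu<k$, the proof of Theorem \ref{thm:main} gives size one outside a null set of tuples $(X_g'X_g)_g$. By (F2) and Fubini's theorem, for almost every $X$ with an intercept there is an $M$ such that $(M'X_g'X_gM)_g$ avoids this null set. For these $X$, the statistic has size one.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bulletin of Economics and Statistics} 49, 431--434.
\item Bell, R. M. and McCaffrey, D. F. (2002). Bias reduction in standard errors for linear regression with multi-stage samples. \emph{Survey Methodology} 28, 169--181.
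\item Bester, C. A., Conley, T. G. and Hansen, C. B. (2011). Inference with dependent data using cluster covariance estimators. \emph{Journal of Econometrics} 165, 137--151.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Chen, Y. (2026). Robust variance estimation in linear regression: A projection-geometry perspective. arXiv:2609.01804.
\item Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.
\item Hansen, B. E. (2025). Jackknife standard errors for clustered regression. \emph{Review of Economic Studies}, accepted manuscript dated November 2025.
\item Hopf, H. (1941). Ein topologischer Beitrag zur reellen Algebra. \emph{Commentarii Mathematici Helvetici} 13, 219--239.
\item Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes: Exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.
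\item MacKinnon, J. G., Nielsen, M. \O. and Webb, M. D. (2023). Fast and reliable jackknife and bootstrap methods for cluster-robust inference. \emph{Journal of Applied Econometrics} 38, 671--694.
\item Mumford, D. (1976). \emph{Algebraic Geometry I: Complex Projective Varieties}. Springer.
\item P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{Journal of Econometrics} 207, 406--431.
\item P\"otscher, B. M. and Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. \emph{Econometric Theory} 41, 249--301.
\item P\"otscher, B. M. and Preinerstorfer, D. (2026). A necessary and sufficient condition for size controllability of heteroskedasticity robust test statistics. arXiv preprint, first posted December 2024, version of June 2026.
\item Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.
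\item Pustejovsky, J. E. and Tipton, E. (2018). Small-sample methods for cluster-robust variance estimation and hypothesis testing in fixed effects models. \emph{Journal of Business \& Economic Statistics} 36, 672--683.
\item Stiefel, E. (1941). \"Uber Richtungsfelder in den projektiven R\"aumen und einen Satz aus der reellen Algebra. \emph{Commentarii Mathematici Helvetici} 13, 201--218.
\end{list}

\end{document}
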